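\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Theorem}{Theorem}
\title{A Semi-Stochastic Algorithm with Nearly Optimal Oracle Complexity\\ for Block-Coordinate Problems over Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex minimization over a product of $n$ polytopes that are coupled through $d$ linear forms and accessed through block linear oracles. The main example is the dual of a structural SVM with $n$ examples and $d$ features. If each polytope has at most $N$ vertices, a semi-stochastic algorithm reaches duality gap $\epsilon$ after $\tilde O((d+n\sqrt d)\log(1/\epsilon))$ oracle calls, where $\tilde O$ hides a factor $\sqrt{\log N}$ and powers of $\log(nd\log(1/\epsilon))$. The bound holds for all $n$ and $d$. It involves no Hoffman constant, no facial distance and no assumption on drop steps. Cutting-plane methods, which give the best published bound of this kind, use $\tilde O(nd\log(1/\epsilon))$ calls. We also prove that every randomized algorithm needs $(d+n\sqrt d)\,d^{-o(1)}$ calls, already for $N=O(d)$ and $\epsilon=1/d$.
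\end{abstract}

\section{Introduction}
\subsection{Motivations}
Many learning and resource allocation problems have the form
\begin{align}
\min_{x_1\in P_1,\ldots,x_n\in P_n}\Big\{\Phi(x)\equiv\varphi\Big(\sum_{i=1}^n a_i\Big)-\sum_{i=1}^n b_i\Big\},\qquad x_i=(a_i,b_i)\in\R^d\times\R, \tag{P}\label{P}
\end{align}
where $\varphi$ is convex and the $P_i$ are polytopes. The polytopes are too large to write down, but a linear function can be optimized over each of them. In structured prediction such an oracle call is a decoding problem for one training example. These calls dominate the cost of training, so algorithms are compared by the number of calls, or of data passes of $n$ calls each.

Goldfarb, Iyengar and Zhou \cite{GIZ16} sought a method that samples blocks and still converges linearly. Their rate for block-coordinate Frank-Wolfe with away-steps assumes that the probability of a drop step decays geometrically. It also depends on a Hoffman constant and on a vertex-facet distance, and either can be exponentially bad. Cutting-plane methods converge linearly with no such constants, but they query every block in every iteration and make about $nd$ calls per digit of accuracy. This leaves a basic question. Without any conditioning assumption, how much can be saved by querying blocks selectively, and what is the best possible linear rate?

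\subsection{Contributions}
We show that the answer is $d+n\sqrt d$ calls per digit, up to factors that are subpolynomial in $d$ or logarithmic in the other parameters, including the number of vertices.

Theorem \ref{upper} gives the algorithm. For $n\le\sqrt d$ it solves the $n$-block problem at essentially the cost of a single block. For $n\ge\sqrt d$ it needs about $\sqrt d$ passes per digit in place of $d$. Theorem \ref{lower} shows that neither term can be improved by a power of $d$. Both results apply to structural SVMs. They concern oracle calls only: the algorithm evaluates Gaussian expectations over its stored model, and we make no claim about its arithmetic cost.

\subsection{Related Work}
Block-coordinate Frank-Wolfe was applied to structural SVMs in \cite{LJJSP13}, with a number of calls proportional to $1/\epsilon$. A recent method for separable problems with coupling constraints, also polynomial in $1/\epsilon$, is \cite{DPOSB26}. Linear rates for block variants with away-steps were obtained in \cite{GIZ16,OALDL16} under conditions on drop steps, and in \cite{BRZ} for a modified method. All of these linear rates depend on the geometry of the polytopes.

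Cutting-plane methods \cite{V96,LSW15} with accuracy certificates \cite{NOR10} need $\tilde O(nd\log(1/\epsilon))$ calls. See \cite{HWP26} for logarithmic bounds with a single linear oracle. Dong et al.\ \cite{DJLPY22} obtain $\tilde O(\sum_i d_i\log(1/\epsilon))$ when block $i$ involves only $d_i$ coordinates, which is again $nd$ for dense problems. Dimension-free bounds for sums and maxima of convex functions are given in \cite{WS16,CJJS21}. For explicitly given linear programs, interior point methods need $\tilde O(\sqrt d\log(1/\epsilon))$ iterations \cite{LS14}, but they read every constraint.

Several of our ingredients are borrowed. Charging cuts to the mean width through the Steiner point comes from convex body chasing \cite{BKLLS20,S20}. We compute this point by perturbed optimization, as in \cite{KV05}. Inner and outer approximations are maintained together in \cite{DJLPY22}, and our update of the inner ellipsoid resembles Khachiyan's rounding method \cite{K96}. Reweighting violated blocks is Clarkson's idea \cite{C95}, and inner loops of random length are standard in semi-stochastic methods \cite{KR17}. The lower bound hides the links of a chain in random blocks, as in \cite{CJJS21}, behind a wall function, as in \cite{BJLLS19}. Its polytope is built from a treeplex \cite{HGPS10}. The new parts are a single potential that pays for the cuts of all blocks while the metric changes, and a recursive chain of length $d^{1/2-o(1)}$ whose wall has only $O(d)$ pieces.

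\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean or spectral norm, $t_+=\max\{t,0\}$ and $[m]=\{1,\ldots,m\}$. A point $p=(a,b)\in\R^d\times\R$ is identified with the affine function $p(w)=\ip aw+b$, so that $\nabla p=a$. Logarithms are natural unless a base is shown, and $O(\cdot)$ hides only absolute constants.

\section{A Semi-Stochastic Method for Block-Coordinate Problems}
\subsection{Problem description, notation and assumptions}
Let $P_i=\conv Y_i$, where $Y_i\subset\R^d\times\R$ is nonempty and $|Y_i|\le N$ for some $N\ge3$. Assume that $\sum_i\max_{p\in Y_i}\norm{\nabla p}\le\Gamma$, and that $\varphi$ is convex and $R$-Lipschitz on the ball of radius $\Gamma$. The algorithm knows $\varphi$, $\Gamma$, $R$ and $N$. It learns about block $i$ only through the oracle $\mathcal O_i$, which takes $w\in\R^d$ and returns some $p\in Y_i$ attaining
\[
f_i(w)=\max_{p\in Y_i}p(w).
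\]
Put $X=\{w:\norm w\le R\}$ and $\psi(w)=\max_{\norm a\le\Gamma}\{-\ip aw-\varphi(a)\}$. The function $\psi$ is convex and $\Gamma$-Lipschitz. Since $\varphi$ has a subgradient of norm at most $R$ at every point of its ball,
\begin{align}
-\Phi(x)=\min_{w\in X}\Big\{\psi(w)+\sum_i x_i(w)\Big\}.\label{dual}
\end{align}
The dual of (\ref{P}) is therefore
\begin{align}
F^*=\min_{w\in X}\Big\{F(w)\equiv\psi(w)+\sum_{i=1}^n f_i(w)\Big\}.\tag{D}\label{D}
\end{align}
We seek feasible $x$ and $w$ with $F(w)+\Phi(x)\le\epsilon$, where $0<\epsilon\le\Gamma R$. Both are then $\epsilon$-optimal.

\medskip\noindent\textbf{Remark:}
\begin{description}
\item[1] The block-structured problem of \cite{GIZ16} minimizes $\varphi(\mathbf{Ax})+\ip{\mathbf b}{\mathbf x}$ over a product of polytopes. It has the form (\ref{P}), with $d$ the number of rows of $\mathbf A$ and $P_i$ the image of the $i$-th polytope under $\mathbf x_{[i]}\mapsto(\mathbf A_{[i]}\mathbf x_{[i]},-\ip{\mathbf b_{[i]}}{\mathbf x_{[i]}})$. A call to $\mathcal O_i$ is one call to their block oracle. We need neither smoothness nor strong convexity of $\varphi$.
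\item[2] Problem (\ref{D}) covers regularized empirical risk minimization with convex piecewise linear losses. There $\mathcal O_i$ is the usual value and subgradient oracle for one example.
\end{description}

\subsection{The Main Result}
Write
\[
\chi=\min\{\sqrt{\log N},\sqrt d\},\qquad L=\log(3nd\Gamma R/\epsilon),\qquad \Lambda=\log(3ndL).
\]
With a sufficiently large absolute constant $C_1$, the parameters of the algorithm are
\[
r=C_1\sqrt\Lambda,\quad \eta=\frac1{r(2\chi+r)},\quad W=\frac{256d}{\eta},\quad h=\sqrt W,\quad \kappa=2\log(8n),\quad \theta=\frac1{40\kappa h},\quad v_0=\frac1{24n}.
\]

The state has an outer part and an inner part. The outer part consists of caches $S_i\subset Y_i$ of oracle answers. They define the lower models $\hat f_i=\max_{p\in S_i}p$ and $\hat F=\psi+\sum_i\hat f_i$. The inner part consists of a center $\bar w$, an invertible matrix $M$ and numbers $t_0,\ldots,t_n$ and $q_1,\ldots,q_n\ge0$. It is meant to satisfy $t_0\ge\psi(\bar w)$ and
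\begin{align}
e^{-q_i}\norm{M^\top(\nabla p-\nabla p')}\le 2t_i-p(\bar w)-p'(\bar w)\qquad\text{for all }i\in[n]\text{ and }p,p'\in P_i.\label{cert}
\end{align}
Taking $p=p'$ shows that $U=\sum_{i=0}^nt_i$ is an upper bound on $F(\bar w)$. For $p\ne p'$, (\ref{cert}) says that pieces which are steep in the metric $M$ have large slack at $\bar w$, even if they have never been seen. The state also holds a scale $\beta>0$ and the smallest value $\bar U$ that $U$ has taken.

The following quantities are computed from the state without oracle calls. Let
\[
K=\{w\in X:\hat F(w)\le\bar U\},\qquad u(w)=M^{-1}(w-\bar w).
\]
Let $g\sim\mathcal N(0,I_d)$, and let $\gamma_1,\ldots,\gamma_n$ be exponential with mean one, all independent. For $x\in\prod_i\conv S_i$ define $G=U+\Phi(x)$ and
\begin{align}
H_\gamma(w)&=\beta\Big[\hat F(w)+\Phi(x)+\sum_i\gamma_i\big(\hat f_i(w)-x_i(w)\big)\Big],\nonumber\\
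\Psi(x)&=\E\max_{w\in K}\big\{\ip g{u(w)}-H_\gamma(w)\big\}+4\beta G.\label{pot}
\end{align}
The current block solution $x$ is a minimizer of this continuous function, and the \emph{potential} $\Psi$ is its minimum value. For this $x$, let $\tilde w$ be the maximizer in (\ref{pot}). It is almost surely unique, because the maximum is a convex function of $g$ and so is differentiable almost everywhere. Set
\[
z=\E\tilde w,\qquad A=\E[u(\tilde w)g^\top],\qquad s_0=\E\psi(\tilde w),\qquad s_i=\E\hat f_i(\tilde w),\qquad J_i=t_i-x_i(\bar w).
\]
The matrix $A$ is the Hessian of the Gaussian smoothing of a convex function, so it is symmetric and positive semidefinite. Let $B$ be obtained from $A$ by replacing each eigenvalue $\lambda$ with $\min\{\eta\lambda,8\}$. Finally, the sampling weights are
\[
\pi_i=\frac1h+\frac{e^{\kappa q_i}}{\sum_je^{\kappa q_j}}+\frac{J_i}G,\qquad Z=1+h\sum_i\pi_i.
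\]

\begin{algorithm}[ht]
\caption{Semi-Stochastic Block Algorithm}\label{main}
\begin{algorithmic}[1]
\STATE Set $\bar w=0$, $M=RI$, $\beta=1/(3n\Gamma R)$ and $t_0=\psi(0)$.
\STATE For $i\in[n]$ set $S_i=\{\mathcal O_i(0)\}$, $t_i=f_i(0)+\Gamma R$ and $q_i=0$.
\LOOP
\STATE Compute $x$ and $G$. If $G\le\epsilon$, {\bfseries return} $(x,\bar w)$. Otherwise compute $z,B,s_i,J_i,\pi_i$.
\STATE Choose block $i$ with probability $h\pi_i/Z$, or a full pass with probability $1/Z$.
\IF{block $i$ was chosen}
\STATE Run TEST$(i)$ and add all of its oracle answers to $S_i$.
\ELSE
\STATE Compute $V_i=\text{TEST}(i)$ for every $i\in[n]$.
\STATE If $\sum_i\pi_iV_i>1/4$, \emph{reject} the pass and change nothing. Otherwise \emph{accept} it and set, simultaneously,
\STATE \quad $\bar w\leftarrow(1-\theta)\bar w+\theta z$,\quad $M\leftarrow M((1-2\theta)I+\theta B)$,\quad $\beta\leftarrow(1+\theta/4)\beta$,\quad $t_0\leftarrow(1-\theta)t_0+\theta s_0$,
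\STATE \quad $t_i\leftarrow(1-\theta)t_i+\theta s_i+\theta V_i(J_i+1/\beta)$\quad and\quad $q_i\leftarrow(q_i+2\theta V_i-\theta)_+$\quad for $i\in[n]$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

All calls after initialization are made by the procedure TEST. It measures how far a random neighborhood of $z$ must be pulled toward $\bar w$ before block $i$ agrees with its model.

\begin{algorithm}[ht]
\caption{Procedure TEST$(i)$}
\begin{algorithmic}[1]
\STATE Draw independent $\xi_1,\ldots,\xi_k\sim\mathcal N(0,I_d)$, where $k=\lceil r^2\rceil$.
\FOR{$v=v_0,2v_0,4v_0,\ldots$}
\STATE If $v\ge h$, {\bfseries return} $v$.
\STATE Call $\mathcal O_i$ at the points $w_j^\pm=(z\pm MB\xi_j+v\bar w)/(1+v)$, $j\in[k]$.
\STATE If $(1+v)\big(f_i(w_j^+)+f_i(w_j^-)\big)\le2s_i+2v(t_i+J_i+1/\beta)$ for all $j$, {\bfseries return} $v$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{upper}
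For all $n,d\ge1$, with probability at least $1/2$, Algorithm \ref{main} returns feasible $x$ and $\bar w$ with $F(\bar w)+\Phi(x)\le\epsilon$ within
\begin{align}
O\Big(\big(d\chi+n\sqrt{d\chi}\big)\,L\,\Lambda^4\Big)\label{bound}
\end{align}
oracle calls.
\end{Theorem}
\noindent The proof is in Appendix \ref{app-upper}. One further pass checks the gap. Restarting a run that fails this check, exceeds (\ref{bound}) or reaches an undefined state gives an algorithm that is always correct and has expected cost (\ref{bound}).

\medskip\noindent\textbf{Remarks:} The potential stays below $W=\tilde O(d\chi)$. A test that returns $V>v_0$ yields a cut that lowers it by about $V$. A violation of size $\sqrt W$ therefore pays for a whole pass. Smaller violations need not be repaired at once, because the Frank-Wolfe step $\bar w\leftarrow(1-\theta)\bar w+\theta z$ averages them over about $\sqrt W$ passes. The center is never decomposed into vertices, so there are no drop steps.

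The number of vertices enters only through a Gaussian maximal inequality in Lemma \ref{test}. The theorem and its proof remain valid for arbitrary compact sets $Y_i$, with $\chi=\sqrt d$. We do not claim that the bound is tight in that case.

\section{A Lower Bound for Randomized Block Algorithms}
An algorithm may now choose blocks and query points adaptively and at random, with unlimited computation and memory. The rule by which the oracle breaks ties is part of the instance.

\begin{Theorem}\label{lower}
There is an absolute constant $C$ with the following property. Let $d\ge C$ and $n\ge1$. Put $N=7d$, $\Gamma=nd$, $\lambda=2/d^2$, $R=\Gamma/\lambda$ and $\varphi(a)=\norm a^2/(2\lambda)$, so that $\psi(w)=\frac\lambda2\norm w^2$ on $X$. Suppose that a randomized algorithm finds $w$ with $F(w)\le F^*+1/d$ with probability at least $1/2$ on every instance with these parameters. Then on some such instance its expected number of oracle calls is at least
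\[
\frac{d}{C\log d}+n\sqrt d\,\exp\big(-C\sqrt{\log d\,\log\log d}\big).
\]
\end{Theorem}
\noindent The proof is in Appendix \ref{app-lower}.

\medskip\noindent\textbf{Remark:} These instances have $\chi=O(\sqrt{\log d})$ and $L=O(\log(nd))$. The two theorems thus match up to a factor $d^{o(1)}\,\mathrm{polylog}(n)$. They still match if $N$ and $1/\epsilon$ are raised to $\exp(d^{o(1)})$. Since $\varphi$ is quadratic here, smoothness and strong convexity of $\varphi$ do not improve the exponents.

\section{Structural Support Vector Machines}
Let example $i$ have label set $\mathcal Y_i$, losses $\Delta_i(y)\ge0$ and feature differences $\phi_i(y)\in\R^d$ of norm at most $\Gamma$. Both vanish at the observed label. The training objective is
\[
F(w)=\frac\lambda2\norm w^2+\frac1n\sum_{i=1}^n\max_{y\in\mathcal Y_i}\big\{\Delta_i(y)-\ip w{\phi_i(y)}\big\}.
\]
This is (\ref{D}) with $Y_i=\{\frac1n(-\phi_i(y),\Delta_i(y)):y\in\mathcal Y_i\}$, $\varphi(a)=\norm a^2/(2\lambda)$ and $R=\Gamma/\lambda$. The unconstrained minimizer lies in $X$, and $\mathcal O_i$ is loss-augmented decoding. Each $x_i$ is a convex combination of decoded labels, whose weights are the usual dual variables.

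\begin{Corollary}
Let $|\mathcal Y_i|\le N$ for all $i$, and let $L=\log(3nd\Gamma^2/(\lambda\epsilon))$. A structural SVM can be trained to duality gap $\epsilon\le\Gamma^2/\lambda$ with an expected number of decoding calls
\[
O\Big(\big(d\,(\log N)^{1/2}+n\sqrt d\,(\log N)^{1/4}\big)\,L\,\log^4(3ndL)\Big).
\]
\end{Corollary}

For sequences of length $m$ over an alphabet of size $s$ we have $\log N=m\log s$. The coefficient of $n$ then grows only with the fourth root of the length. For comparison, block-coordinate Frank-Wolfe needs $\tilde O(n+\Gamma^2/(\lambda\epsilon))$ calls \cite{LJJSP13}, which is preferable at low accuracy.

It matters that no relation between $n$ and $d$ is assumed. The OCR data used in \cite{GIZ16} have $n=6251$ and $d=4028$. When $n\approx d$, the cost per digit falls from $\tilde O(d^2)$ to $\tilde O(d^{3/2})$.

The instances of Theorem \ref{lower} can be written as structural SVMs. Their losses $f_i$ are nonnegative. Adding a large constant to all pieces makes every intercept positive. The zero function can then be appended as the observed label, and it is never returned by the oracle.

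\section{Conclusion, Discussion and Future Work}
Block-coordinate problems over polytopes can be solved at a linear rate that is free of condition numbers, and querying blocks selectively saves a factor of about $\min\{n,\sqrt d\}$ over cutting-plane methods. No larger power of $d$ can be saved. Three questions are not settled here.
\begin{description}
\item[1] We treat the minimization and the expectations in (\ref{pot}) as exact. We have not analyzed a Monte Carlo implementation, and the constants are not meant for practice.
\item[2] Our bounds do not match when $\log N$ is a power of $d$, and in particular for general convex blocks.
\item[3] The lower bound is proved at inverse polynomial accuracy. It does not show that the factor $\log(1/\epsilon)$ must multiply $n\sqrt d$.
\end{description}

\appendix
\section*{Appendix}
\section{Some Useful Lemmas}
We use two standard facts about a $1$-Lipschitz function $f$ of a standard Gaussian vector $g$: its variance is at most $1$, and $\Pb(f(g)>\E f(g)+r)\le e^{-r^2/2}$. The Gaussian width of a compact set $\mathcal K$ is $\omega(\mathcal K)=\E\max_{u\in\mathcal K}\ip gu$.

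\begin{Lemma}\label{gauss}
\begin{description}
\item[(a)] The diameter of $\mathcal K$ is at most $\sqrt{2\pi}\,\omega(\mathcal K)$. If $D$ is a matrix with $\norm D\le1$, then $\E\max_{u,u'\in\mathcal K}\ip{u-u'}{Dg}^2\le11\,\omega(\mathcal K)^2$.
\item[(b)] Let $\rho$ be a random variable, possibly dependent on $g$, with $|\rho-\E\rho|\le\Omega$. For $r\ge1$,
\[
\E\rho+\norm{\E[\rho g]}/r\le2\E\rho_++\Omega e^{-r^2/2}.
\]
\end{description}
\end{Lemma}
\begin{proof}
(a) For $u,u'\in\mathcal K$ we have $\omega(\mathcal K)\ge\E\max\{\ip gu,\ip g{u'}\}=\norm{u-u'}/\sqrt{2\pi}$. Hence $f(g)=\max_{u,u'}\ip{u-u'}g$ has mean $2\omega(\mathcal K)$ and variance at most $2\pi\,\omega(\mathcal K)^2$. The vector $g$ has the law of $Dg$ plus an independent centered Gaussian. Since $f^2$ is convex, Jensen's inequality gives $\E f(Dg)^2\le\E f(g)^2\le(4+2\pi)\omega(\mathcal K)^2$.

(b) Let $\zeta$ be the component of $g$ along any unit vector. Then
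\[
\E[\rho\zeta]=\E[\rho\zeta1_{|\zeta|\le r}]+\E[(\rho-\E\rho)\zeta1_{|\zeta|>r}]\le r\E|\rho|+\Omega e^{-r^2/2}.
\]
The claim follows from $\E\rho+\E|\rho|=2\E\rho_+$.
\end{proof}

Call a state \emph{valid} if it has the following three properties.
\begin{description}
\item[(V1)] $\bar w\in X$, $t_0\ge\psi(\bar w)$, $\bar U\ge F^*$, and (\ref{cert}) holds.
\item[(V2)] $\sum_ie^{\kappa q_i}\le8n$. In particular $q_i\le1/2$ and $e^{-q_i}\ge1/2$.
\item[(V3)] $\Psi\le W$.
\end{description}
In the remaining lemmas the state is valid. Then $K$ contains a minimizer of $F$ and is nonempty. We write $\omega=\omega(u(K))$.

\begin{Lemma}\label{basic}
\begin{description}
\item[(a)] On $K$ we have $\hat f_i-x_i\ge0$ and $\sum_i(\hat f_i-x_i)\le\hat F+\Phi(x)\le G$. Also $J_i\ge0$ and $\sum_iJ_i\le G$.
\item[(b)] $\omega+2\beta G\le\Psi\le\tr A+4\beta G$.
\item[(c)] $\beta\big(\sum_{i=0}^ns_i+\Phi(x)\big)\le\tr A$.
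\end{description}
\end{Lemma}
\begin{proof}
(a) We have $x_i\le\hat f_i$ because $x_i\in\conv S_i$. By (\ref{dual}), $\psi+\sum_ix_i\ge-\Phi(x)$ on $X$, and $\hat F\le U$ on $K$. This gives the first claim. By (\ref{cert}), $t_i\ge f_i(\bar w)\ge x_i(\bar w)$. Finally $\sum_iJ_i\le U-\psi(\bar w)-\sum_ix_i(\bar w)\le G$.

(b) The upper bound holds because $H_\gamma\ge0$ and $\E\ip g{u(\tilde w)}=\tr A$. For the lower bound, insert in (\ref{pot}) the point of $K$ that maximizes $\ip g{u(w)}$. It is independent of $\gamma$, so by (a) the expected value of $H_\gamma$ there is at most $2\beta G$.

(c) Let $\hat w\in K$ minimize $\hat F$ on $X$. Put
\[
\delta=\hat F(\hat w)+\Phi(x)\ge0,\qquad E=\E\sum_i\gamma_i(\hat f_i-x_i)(\tilde w).
\]
By the minimax theorem some $x^*\in\prod_i\conv S_i$ has $-\Phi(x^*)=\hat F(\hat w)$. Move $x$ toward $x^*$. The convex function $\Phi$ enters (\ref{pot}) with total coefficient $3\beta$, and its directional derivative is at most $-\delta$. Danskin's theorem and dominated convergence apply to the remaining term, since $\tilde w$ is almost surely unique. As $x$ minimizes (\ref{pot}) and $x_i^*\le\hat f_i$,
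\[
0\le\beta\,\E\sum_i\gamma_i(x_i^*-x_i)(\tilde w)-3\beta\delta\le\beta(E-3\delta).
\]
Comparing $\tilde w$ with $\hat w$ in (\ref{pot}) and using (a) gives
\[
\tr A-\beta\big(\E\hat F(\tilde w)+\Phi(x)\big)-\beta E\ge-\E H_\gamma(\hat w)\ge-2\beta\delta.
\]
Since $E\ge3\delta$ and $\E\hat F(\tilde w)=\sum_{i=0}^ns_i$, the claim follows.
\end{proof}

The next lemma controls the potential when the metric changes.

\begin{Lemma}\label{metric}
Let $m_\gamma(g)$ denote the maximum in (\ref{pot}). If $T$ is symmetric and $\norm{T-I}\le6\theta$, then
\[
\E m_\gamma(T^{-1}g)-\E m_\gamma(g)\le\tr((I-T)A)+\theta W/8.
\]
\end{Lemma}
\begin{proof}
Write $\tilde u(g)=\nabla m_\gamma(g)\in u(K)$ and $g'=T^{-1}g$. By convexity, $m_\gamma(g')-m_\gamma(g)\le\ip{\tilde u(g')}{(I-T)g'}$. Fix $u_0\in u(K)$, and let $\varpi$ be the density of the law of $g'$ with respect to that of $g$. Since $g$ and $g'$ are centered, the expectation of the right side is
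\[
\E\big[\varpi(g)\ip{\tilde u(g)-u_0}{(I-T)g}\big]=\tr((I-T)A)+\E\big[(\varpi(g)-1)\ip{\tilde u(g)-u_0}{(I-T)g}\big].
\]
We have $h\ge16\sqrt d$ and $\kappa\ge4$, so $\theta\sqrt d\le1/2560$. The eigenvalues of $T^2$ are $1+y_j$ with $|y_j|\le13\theta$. Therefore
\[
\E\varpi^2=\prod_{j=1}^d\frac{1+y_j}{\sqrt{1+2y_j}}\le\exp\Big(\sum_jy_j^2\Big)\le1+200d\theta^2.
\]
By the Cauchy-Schwarz inequality and Lemma \ref{gauss}(a), the error term is at most $15\theta\sqrt d\cdot20\theta\omega$. This is at most $\theta W/8$, since $\omega\le\Psi\le W$.
\end{proof}

For $p,p'\in P_i$ write
\[
c(p,p')=M^\top(\nabla p-\nabla p'),\qquad D(p,p')=2t_i-p(\bar w)-p'(\bar w)+2J_i+2/\beta>0.
\]
Since $(1+v)f_i(w_j^\pm)=\max_p\{p(z\pm MB\xi_j)+vp(\bar w)\}$, the condition in line 5 of TEST$(i)$ is equivalent to
\begin{align}
p(z)+p'(z)+\ip{Bc(p,p')}{\xi_j}-2s_i\le vD(p,p')\qquad\text{for all }j\in[k]\text{ and }p,p'\in P_i.\label{line5}
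\end{align}
If it fails, then it fails for a pair of oracle answers.

\begin{Lemma}\label{test}
With probability at least $1-2e^{-r^2/6}$, a run of TEST$(i)$ with output $V$ has both of the following properties. We then call it \emph{good}.
\begin{description}
\item[(a)] If $V<h$, then $p(z)+p'(z)+\norm{Bc(p,p')}-2s_i\le VD(p,p')$ for all $p,p'\in P_i$.
\item[(b)] $\ip{Bc(p,p')}{\xi_j}\le\norm{Ac(p,p')}/r$ for all $j$ and all $p,p'\in Y_i$.
\end{description}
\end{Lemma}
\begin{proof}
Fix a pair that maximizes the ratio of the left side of (a) to $D(p,p')$. It does not depend on the $\xi_j$. Except with probability $0.842^k\le e^{-r^2/6}$, some $j$ has $\ip{Bc}{\xi_j}\ge\norm{Bc}$ for this pair. If $V<h$, then (\ref{line5}) holds with $v=V$. So the largest ratio is at most $V$, which is (a).

The maximum of $\ip{Bc}\xi/\norm{Bc}$ over pairs in $Y_i$ with $Bc\ne0$ is a $1$-Lipschitz function of $\xi$. Its mean is at most $\min\{\sqrt{2\log N^2},\sqrt d\}\le2\chi$. Except with probability $ke^{-r^2/2}\le e^{-r^2/6}$, it is at most $2\chi+r$ at every $\xi_j$. Since $\norm{Bc}\le\eta\norm{Ac}$, this gives (b).
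\end{proof}

The last lemma is the reason for both perturbations in (\ref{pot}). Tilting the model of one block toward a new piece is the same as shifting $(g,\gamma)$, and a small shift changes probabilities by only a constant factor.

\begin{Lemma}\label{drop}
Adding oracle answers to the caches preserves validity and does not increase $\Psi$. If a good run of TEST$(i)$ returns $V>v_0$, then adding its answers to $S_i$ lowers $\Psi$ by at least $V/(1000r)$.
\end{Lemma}
\begin{proof}
The new potential is at most the value of (\ref{pot}) at the old $x$. For this $x$, larger caches increase $H_\gamma$, shrink $K$ and leave $G$ unchanged. This proves the first claim.

For the second claim, (\ref{line5}) failed at $v=V/2\ge v_0$ for some answers $p,p'$. Put
\[
\bar D=\beta D(p,p'),\qquad \rho_p(w)=\beta\big(p(w)-\hat f_i(w)\big),\qquad c_p=\beta M^\top(\nabla p-\nabla x_i),
\]
and define $\rho_{p'}$ in the same way. By (\ref{cert}) for the pair $(p,x_i)$ and by (V2),
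\[
1+\norm{c_p}\le1+2\beta\big(t_i-p(\bar w)+J_i\big)\le2\bar D.
\]
By Lemmas \ref{gauss}(a) and \ref{basic}, the set $u(K)$ has diameter at most $3W$, and $0\le\beta(\hat f_i-x_i)\le W/2$ on $K$. So the oscillation of $\rho_p=\beta(p-x_i)-\beta(\hat f_i-x_i)$ on $K$ is at most $\Omega=6W\bar D$. The same holds for $p'$. For large $C_1$ we have $6We^{-r^2/2}\le v_0/64$, and hence $\Omega e^{-r^2/2}\le v\bar D/64$.

\emph{One of the two answers is violated at $\tilde w$.} Since $A$ is symmetric and $\E g=0$,
\[
\beta Ac(p,p')=\E\big[g\,(\rho_p-\rho_{p'})(\tilde w)\big].
\]
In the next display all functions are evaluated at $\tilde w$. The failure of (\ref{line5}), Lemma \ref{test}(b) and Lemma \ref{gauss}(b) give
\[
v\bar D<\E\rho_p+\E\rho_{p'}+\frac{\norm{\E[\rho_pg]}+\norm{\E[\rho_{p'}g]}}r\le2\E(\rho_p)_++2\E(\rho_{p'})_++\frac{v\bar D}{32}.
\]
Exchanging the names if necessary, we may assume that $\E\rho_p(\tilde w)_+\ge v\bar D/5$.

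\emph{Adding this answer lowers the potential.} Adding $p$ increases $H_\gamma$ by $(1+\gamma_i)(\rho_p)_+$, which is at least $s\rho_p$ for every $s\in[0,1]$. Let $\bar s=1/(2r\bar D)\le1$ and
\[
m(s)=\max_{w\in K}\big\{\ip g{u(w)}-H_\gamma(w)-s\rho_p(w)\big\}.
\]
The new maximum in (\ref{pot}) is at most $\min_{0\le s\le\bar s}m(s)$. The function $m$ is convex. At almost every $s$ it has derivative $-\rho_p(w_s)$, where $w_s$ is the maximizer. So the potential falls by at least
\begin{align}
\E\Big[m(0)-\min_{0\le s\le\bar s}m(s)\Big]=\int_0^{\bar s}\E\rho_p(w_s)_+\,ds.\label{integral}
\end{align}

Up to a constant, the objective defining $m(s)$ is the objective in (\ref{pot}) with $(g,\gamma_i)$ replaced by $(g-sc_p,\gamma_i-s)$. At any point $(g,\gamma)$ with $\gamma\ge0$, the ratio of the shifted density to the original density is
\[
\exp\big(-s\ip{c_p}g-s^2\norm{c_p}^2/2-s\big).
\]
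For $s\le\bar s$ this is at least $e^{-3}$ on the event $\mathcal E=\{\ip{c_p}g\le r\norm{c_p}\}$. The complement of $\mathcal E$ has probability at most $e^{-r^2/2}\le1/2$, and $\rho_p(\tilde w)_+\le\E\rho_p(\tilde w)_++\Omega$ always. Therefore
\[
\E\rho_p(w_s)_+\ge e^{-3}\,\E[\rho_p(\tilde w)_+1_{\mathcal E}]\ge e^{-3}\Big(\frac12\E\rho_p(\tilde w)_+-\Omega e^{-r^2/2}\Big)\ge e^{-3}\Big(\frac1{10}-\frac1{64}\Big)v\bar D.
\]
So (\ref{integral}) is at least $v/(500r)=V/(1000r)$.
\end{proof}

\section{Proof of Theorem 1}\label{app-upper}
\begin{proof}
The initial state satisfies (V1) and (V2). It has $G\le(n+2)\Gamma R$, so $\beta G\le1$. The set $u(K)$ lies in the unit ball, so $\Psi\le\sqrt d+4\le W$. Thus the initial state is valid. Single-block steps preserve validity by Lemma \ref{drop}, and rejected passes change nothing.

We next show that an accepted pass whose tests are all good also preserves validity. A superscript $+$ marks the new state. Acceptance implies
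\begin{align}
\sum_iV_i\le\frac h4,\qquad\sum_ie^{\kappa q_i}V_i\le\frac14\sum_ie^{\kappa q_i},\qquad\sum_iJ_iV_i\le\frac G4.\label{acc}
\end{align}
Let $T=(1-2\theta)I+\theta B$. Then $M^+=MT$ and $\norm{T-I}\le6\theta$.

\medskip\noindent\textbf{Property (V1).} Convexity gives $\bar w^+\in X$ and $t_0^+\ge\psi(\bar w^+)$. Fix $p,p'\in P_i$. Write $c=c(p,p')$ and $\sigma=2t_i-p(\bar w)-p'(\bar w)$. Since $V_i<h$, Lemma \ref{test}(a) gives
\begin{align*}
\sigma^+&=(1-\theta)\sigma+\theta\big(2s_i-p(z)-p'(z)\big)+2\theta V_i(J_i+1/\beta)\\
&\ge(1-\theta-\theta V_i)\sigma+\theta\norm{Bc}.
\end{align*}
We have $\theta(1+V_i)\le1/2$. The inequality $\log y\ge1-1/y$ then gives
\[
\log\frac{1-\theta-\theta V_i}{1-2\theta}\ge\frac{\theta(1-V_i)}{1-\theta-\theta V_i}\ge\theta-2\theta V_i.
\]
Using $\sigma\ge e^{-q_i}\norm c$ and the definition of $q_i^+\ge0$, we obtain
\[
\sigma^+\ge e^{-q_i^+}\big((1-2\theta)\norm c+\theta\norm{Bc}\big)\ge e^{-q_i^+}\norm{Tc}.
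\]
This is (\ref{cert}) for the new state. It implies $U^+\ge F(\bar w^+)\ge F^*$, so $\bar U^+\ge F^*$.

\medskip\noindent\textbf{Property (V2).} By (\ref{acc}), $2\kappa\theta V_i\le1/2$. Taking the positive part in the update of $q_i$ adds at most $\kappa\theta$ to $e^{\kappa q_i^+}$. Hence
\[
e^{\kappa q_i^+}\le e^{\kappa q_i}e^{-\kappa\theta}(1+3\kappa\theta V_i)+\kappa\theta.
\]
Summing over $i$ and using (\ref{acc}),
\[
\sum_ie^{\kappa q_i^+}\le e^{-\kappa\theta/4}\sum_ie^{\kappa q_i}+n\kappa\theta\le(1-\kappa\theta/8)\,8n+n\kappa\theta=8n.
\]

\medskip\noindent\textbf{Property (V3).} We evaluate the new potential at the old $x$, and put $G^+=U^++\Phi(x)$. By Lemma \ref{basic}(c) and (\ref{acc}),
\[
\beta G^+\le(1-3\theta/4)\beta G+\theta\tr A+\theta h/4.
\]
Multiplying by $4(1+\theta/4)$ gives
\[
4\beta^+G^+\le4\beta G-2\theta\beta G+5\theta\tr A+2\theta h.
\]
Consider the expectation in (\ref{pot}). Raising $\beta$ cannot increase it, because $H_\gamma\ge0$. Lowering $\bar U$ cannot increase it either. Moving $\bar w$ has no effect, because $\E g=0$. So its new value is at most $\E m_\gamma(T^{-1}g)$, and Lemma \ref{metric} applies with $I-T=\theta(2I-B)$.

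The eigenvalues of $A$ below $8/\eta$ sum to at most $8d/\eta$. Therefore $\tr(BA)\ge8\tr A-64d/\eta=8\tr A-W/4$. Also $2h\le W/8$. Altogether,
\begin{align}
\Psi^+-\Psi&\le\theta\big(2\tr A-\tr(BA)+W/8-2\beta G+5\tr A+2h\big)\nonumber\\
&\le\theta\big(W/2-\tr A-2\beta G\big)\le\frac\theta2(W-\Psi),\label{contract}
\end{align}
where the last step is Lemma \ref{basic}(b). So $\Psi^+\le W$, and the pass raises $\Psi$ by at most $\theta W/2$.

\medskip\noindent\textbf{Counting the calls.} Follow the run until it returns or completes an iteration that contains a test that is not good. Every iteration of this run starts in a valid state, where $0\le2\beta G\le\Psi\le W$. The algorithm therefore returns once $\beta\ge W/(2\epsilon)$, so there are $O(L/\theta)$ accepted passes. If it returns from a valid state, then $F(\bar w)+\Phi(x)\le G\le\epsilon$. By (\ref{contract}), the decreases of $\Psi$ in good single-block steps sum to at most
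\begin{align}
W+O(L/\theta)\cdot\theta W/2=O(WL).\label{budget}
\end{align}

Fix a valid state. Let $V_i'$ be the output of TEST$(i)$ if the test is good and the output exceeds $v_0$, and let $V_i'=0$ otherwise. Put $\mu=\sum_i\pi_i\E V_i'$. By Lemma \ref{drop}, the expected contribution of the next iteration to (\ref{budget}) is at least $h\mu/(1000rZ)$.

By Lemma \ref{basic}(a), $\sum_i\pi_i\le n/h+2\le3n$, so $v_0\sum_i\pi_i\le1/8$. A rejected pass with only good tests therefore has $\sum_i\pi_iV_i'>1/8$. By Markov's inequality, the next iteration is such a pass with probability at most $8\mu/Z$. Summing over the iterations and comparing with (\ref{budget}), the expected number of such passes is at most
\[
\frac{8000r}h\cdot O(WL)=O(rhL).
\]

The expected number of all passes is thus $O(L/\theta+rhL)=O(hL\Lambda)$. Each iteration is a pass with probability $1/Z\ge1/(1+n+2h)$, and a pass consists of $n$ tests. So the expected number of tests is at most some
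\[
m_0=O\big((n+h)hL\Lambda\big).
\]
By Lemma \ref{test}, the probability that one of them is not good is at most $2e^{-r^2/6}m_0$. This is at most $1/4$ for large $C_1$, because $e^{r^2/6}=(3ndL)^{C_1^2/6}$ while $m_0$ is bounded by a fixed polynomial in $ndL$ and $C_1$. By Markov's inequality, more than $4m_0$ tests occur with probability at most $1/4$.

With probability at least $1/2$, then, the algorithm returns a correct answer within $4m_0$ tests. Each test makes $O(k\log(nh))=O(\Lambda^2)$ calls. Since $h^2=W=O(d\chi\Lambda)$, the bound (\ref{bound}) follows.
\end{proof}

\section{Proof of Theorem 2}\label{app-lower}
\begin{proof}
The symbols introduced in this section are local to it, and $d$ is assumed large. We give two distributions of instances. For each we find a number $m^*$ such that a deterministic algorithm succeeds within $m^*$ calls with probability at most $1/4$. The randomized algorithm then exceeds $m^*$ calls with probability at least $1/4$, so its expected cost is at least $m^*/4$ on some instance. The larger of the two bounds is at least half their sum, which gives the theorem.

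In both cases $f_i\ge0$, and some point of $[-1,1]^d$ makes every $f_i$ vanish. Hence $F^*\le1/d$, and a successful output satisfies
\begin{align}
\sum_if_i(w)\le2/d.\label{success}
\end{align}

\medskip\noindent\textbf{The first term.} Let $\zeta$ be uniform on $\{\pm1\}^d$. Put $f_1(w)=\max\{0,\max_j(1+\zeta_jw_j)\}$ and $f_i=0$ for $i>1$. By (\ref{success}), a successful output determines $\zeta$. Each oracle answer has at most $2d+1$ possible values, so we may take $m^*=\lfloor(d-2)/\log_2(2d+1)\rfloor$.

\medskip\noindent\textbf{The public polytope.} For the second term, set
\[
\tau=\lceil3\log d\rceil,\qquad\ell=\big\lceil\sqrt{\log d/\log\log d}\,\big\rceil,\qquad b=\big\lfloor(d/520)^{1/(2\ell+2)}/\tau\big\rfloor,
\]
\[
T=b^\ell,\qquad\alpha=\frac1{16b\tau^{\ell-1}},\qquad m=\frac{2\tau}{\alpha^2}.
\]
Then $b\ge\tau$ and $\sqrt d\,\exp(-O(\sqrt{\log d\log\log d}))\le T\le\sqrt d$.

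Take the complete $b$-ary tree of depth $\ell$, and number its leaves $1,\ldots,T$ from left to right. A node $v$ at depth $j\ge1$ has a variable $\mu_{v,s}$ for each word $s\in[b]^j$. At the root this quantity is the constant $1$. A leaf $v$ also has a vector variable $y_{v,s}\in\R^m$ for each $s\in[b]^\ell$. There are at most $T^2(m+2)\le d$ scalar variables, and we regard them as coordinates of $w$. Let $Q$ be the set defined by
\[
\mu_{v,s}\ge0,\qquad\sum_{a\in[b]}\mu_{v',sa}=\mu_{v,s}\ \text{ for every child }v'\text{ of }v,\qquad\norm{y_{v,s}}_\infty\le\mu_{v,s}.
\]
These are at most $5d$ linear inequalities. Let $\delta(w)\ge0$ be their largest violation at $w$, and define the \emph{wall} $\nu(w)=9b\ell\,\delta(w)$.

For each $w$ we fix a nearby point $w^Q\in Q$ as follows. Working down from the root, replace each group $(\mu_{v',sa})_{a\in[b]}$ by its positive part and rescale it to the corrected mass of the parent. If the group is zero, put that mass on its first entry. The error grows by at most $(b+2)\delta(w)$ per level. Then clip the vectors $y_{v,s}$. This gives
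\begin{align}
\norm{w-w^Q}_\infty\le3b\ell\,\delta(w)=\nu(w)/3.\label{hoff}
\end{align}

\medskip\noindent\textbf{The secrets.} Give each non-root node a uniform digit in $[b]$, and each leaf $j$ a uniform vector $\zeta_j\in\{\pm1\}^m$, all independently. Let $s(v)$ be the word of digits on the path to $v$, and write $\mu_v=\mu_{v,s(v)}$. Let $I_j$ be the set of internal nodes whose leftmost leaf is $j$. The $j$-th secret $\omega_j$ consists of $\zeta_j$ and the digits of all children of nodes in $I_j$. The secrets are independent.

Let $|v|$ denote the height of $v$ above the leaves. Define the affine functions
\[
\sigma_v=\tau\mu_v-\sum_{v'\text{ child of }v}\mu_{v'},\qquad\xi_j=\frac1m\ip{\zeta_j}{y_{j,s(j)}},
\]
\[
u_j^-=\xi_j-\alpha\mu_j,\qquad u_j^+=\xi_j+\alpha\mu_j+2\alpha\sum_{v\in I_j}\tau^{|v|-1}\sigma_v.
\]
The functions $u_j^\pm$ depend only on $\omega_1,\ldots,\omega_j$. The gradients of $u_j^-$ and $u_j^+$ have $\ell_1$ norm at most $1.1$ and $1.6$. We need three properties.

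\emph{(i) The sum $\sum_j(u_j^+-u_j^-)$ is constant.} Over the subtree rooted at any node $v_*$, the sum
\begin{align}
\sum_{v\text{ internal}}\tau^{|v|-1}\sigma_v+\sum_{j\text{ leaf}}\mu_j=\tau^{|v_*|}\mu_{v_*}\label{tele}
\end{align}
telescopes. At the root this gives $\sum_j(u_j^+-u_j^-)=2\alpha\tau^\ell$.

\emph{(ii) Fix $w\in Q$ and $\omega_1,\ldots,\omega_{j-1}$. Then $u_j^-(w)\le0\le u_j^+(w)$ with probability at least $1-d^{-2}$.} Let $v\in I_j$ and condition on $s(v)$. The $b$ values $\mu_{v'}$ at its children are independent, lie in $[0,\mu_v]$ and have mean $\mu_v/b$. The Chernoff bound gives $\Pb(\sigma_v<0)\le e^{e-1-\tau}\le6e^{-\tau}$. Hoeffding's inequality gives $\Pb(|\xi_j|>\alpha\mu_j)\le2e^{-\alpha^2m/2}=2e^{-\tau}$. The total is at most $(6\ell+2)e^{-\tau}\le d^{-2}$.

\emph{(iii) There are a deterministic constant $u_0^-$ and a point $w^*\in Q\cap[-1,1]^d$ such that $u_{j-1}^-(w^*)=u_j^+(w^*)$ for all $j\in[T]$ and $u_T^-(w^*)=1/4$.} Set $\mu_{v,s}=1$ if $s=s(v)$, and $\mu_{v,s}=0$ otherwise. Then each $\sigma_v$ equals $\tau-b$, and $\Delta_j=u_j^+-u_j^-$ is a deterministic number.

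The sum $\sum_{i\le j}\Delta_i/(2\alpha)$ has three parts. The leaf $j$ contributes $1$. Its ancestor of height $a$ contributes $(\tau-b)\tau^{a-1}$. To the left of the path there are at most $b-1$ maximal full subtrees of each height $a<\ell$, and by (\ref{tele}) each contributes $\tau^a$. Hence
\[
\Big|\sum_{i\le j}\Delta_i\Big|\le2\alpha b\sum_{a<\ell}\tau^a\le\frac14.
\]
So $\xi_j^*=\alpha+\frac14+\sum_{i>j}\Delta_i$ lies in $[-1,1]$. Put $y_{j,s(j)}=\xi_j^*\zeta_j$, and set all remaining coordinates to zero. Then $u_j^-(w^*)=\frac14+\sum_{i>j}\Delta_i$. Defining $u_0^-$ by the same formula proves (iii).

\medskip\noindent\textbf{The instance.} The \emph{links} are $p_j=u_{j-1}^--u_j^+$ for $j\in[T]$. Give link $j$ an independent uniform owner $o_j\in[n]$, and put
\[
f_i(w)=\max\Big\{\nu(w),\ \max_{j:\,o_j=i}p_j(w)\Big\}.
\]
The oracle returns the first maximizing piece in a fixed order, with the pieces of $\nu$ first. Each block has at most $7d$ pieces, and all gradients have norm at most $d$. By (iii), every $f_i$ vanishes at $w^*$.

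By (i) and (iii), $\sum_jp_j=\frac14-u_T^-$ identically. So (\ref{success}) implies
\begin{align}
u_T^-(w)\ge\frac14-\frac{2T}d>\frac2d\ge\nu(w).\label{end}
\end{align}
On the other hand, (\ref{hoff}) and (ii) show that for every fixed $w\in\R^d$ and $j\ge2$,
\begin{align}
\Pb\big(p_j(w)>\nu(w)\mid\omega_1,\ldots,\omega_{j-2}\big)\le2d^{-2},\qquad\Pb\big(u_T^-(w)>\nu(w)\mid\omega_1,\ldots,\omega_{T-1}\big)\le d^{-2}.\label{hidden}
\end{align}

\medskip\noindent\textbf{Counting the calls.} Run a deterministic algorithm for at most $m^*=\lfloor nT/8\rfloor$ calls against the following modified oracle. It keeps a counter $t$, initially $0$. On a query $(i,w)$ it first increases $t$ by one if $t<T$ and $i=o_{t+1}$. It then answers as if only the links $1,\ldots,t$ existed.

The event that the counter equals $t$ just before a given query, and that query itself, are determined by $\omega_1,\ldots,\omega_t$ and $o_1,\ldots,o_{t+1}$. The true oracle can answer differently only if some $j\ge t+2$ has $o_j=i$ and $p_j(w)>\nu(w)$. By (\ref{hidden}) this has conditional probability at most $2T/(nd^2)$. So the true and modified runs agree except with probability $T^2/(4d^2)$.

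In the modified run, the queries made while waiting for the next increase do not depend on the uniform owner $o_{t+1}$. Given the past, each wait therefore lasts at least $n/2$ queries with probability at least $1/2$. To reach $t=T$ within $nT/8$ queries, at most $T/4$ of the $T$ waits can be that long. By the Azuma-Hoeffding inequality this has probability at most $e^{-T/8}$.

The event that the modified run ends with $t<T$, and its output on that event, do not depend on $\omega_T$. By (\ref{hidden}), such an output satisfies (\ref{end}) with probability at most $d^{-2}$. The probability of success within $m^*$ calls is thus at most $T^2/(4d^2)+e^{-T/8}+d^{-2}\le1/4$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BRZ} I.~M. Bomze, F. Rinaldi and D. Zeffiro. Projection free methods on product domains. \emph{Computational Optimization and Applications}, 2024.
\bibitem{BJLLS19} S. Bubeck, Q. Jiang, Y.~T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.
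\bibitem{BKLLS20} S. Bubeck, B. Klartag, Y.~T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. In \emph{SODA}, 2020.
\bibitem{CJJS21} Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. In \emph{COLT}, 2021. arXiv:2105.01778.
\bibitem{C95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2):488--499, 1995.
\bibitem{DJLPY22} S. Dong, H. Jiang, Y.~T. Lee, S. Padmanabhan and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In \emph{NeurIPS}, 2022. arXiv:2208.03811.
\bibitem{DPOSB26} B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret and F. Bach. Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints. arXiv:2602.06637, 2026.
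\bibitem{GIZ16} D. Goldfarb, G. Iyengar and C. Zhou. Semi-stochastic Frank-Wolfe algorithms with away-steps for block-coordinate structure problems. arXiv:1602.01543, 2016.
\bibitem{HWP26} J. Halbey, K. Welzel and S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.
\bibitem{HGPS10} S. Hoda, A. Gilpin, J. Pe\~na and T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. \emph{Mathematics of Operations Research}, 35(2):494--512, 2010.
\bibitem{KV05} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.
\bibitem{K96} L.~G. Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Mathematics of Operations Research}, 21(2):307--320, 1996.
\bibitem{KR17} J. Kone\v cn\'y and P. Richt\'arik. Semi-stochastic gradient descent methods. \emph{Frontiers in Applied Mathematics and Statistics}, 3:9, 2017.
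\bibitem{LJJSP13} S. Lacoste-Julien, M. Jaggi, M. Schmidt and P. Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. In \emph{ICML}, 2013.
\bibitem{LS14} Y.~T. Lee and A. Sidford. Path finding methods for linear programming. In \emph{FOCS}, 2014.
\bibitem{LSW15} Y.~T. Lee, A. Sidford and S.~C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In \emph{FOCS}, 2015.
\bibitem{NOR10} A. Nemirovski, S. Onn and U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research}, 35(1):52--78, 2010.
\bibitem{OALDL16} A. Osokin, J.-B. Alayrac, I. Lukasewitz, P.~K. Dokania and S. Lacoste-Julien. Minding the gaps for block Frank-Wolfe optimization of structured SVMs. In \emph{ICML}, 2016.
\bibitem{S20} M. Sellke. Chasing convex bodies optimally. In \emph{SODA}, 2020.
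\bibitem{V96} P.~M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Mathematical Programming}, 73:291--341, 1996.
\bibitem{WS16} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NIPS}, 2016. arXiv:1605.08003.
\end{thebibliography}
\end{document}
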